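# A Short Proof of the Revenue Bound for Discrete Transaction Fee Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blockchain's *transaction fee mechanism* (TFM) decides which transactions enter a block and what the miner earns from them. Gafni and Yaish study deterministic TFMs with integer bids and valuations that are individually rational, burn balanced, truthful for users, and immune to side contracts between one user and a miner who may omit and fake bids. Their theorem says that such a TFM earns $O(k)$ when it allocates $k$ bids, and that it needs an infinite block size if it ever allocates a bid. We prove this theorem from the definitions, by adding two incentive constraints and examining two deviations. The proof needs no characterization of the mechanisms and no case analysis. It also lowers the bound from $5k$ to the optimal $k$, which Gafni and Yaish obtained only for separable TFMs. We further give short proofs of their characterization of off-chain-agreement-proof TFMs and of its application to Bitcoin's TFM.

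**Keywords:** Transaction Fees · Mechanism Design · Collusion

## 1 Introduction

Blockchain users compete for space in a block by offering fees. The miner who runs this auction is itself strategic: it can drop bids, invent bids, and strike private deals with users.

Roughgarden [9] asked whether a TFM can withstand all such behavior. For real-valued bids, Chung and Shi [3] showed that truthfulness and resistance to miner-user side contracts leave the miner with no revenue. Gafni and Yaish [6] observed that integer bids do allow positive revenue. Their main result for this setting [6, Theorem 4.6] limits the gain: revenue is at most linear in the number of allocated bids, and blocks must be infinite.

### 1.1 Our Approach

The proof in [6] first determines the structure of the mechanism. It characterizes the allocation and burning rules and derives critical-bid payments. A case analysis over tie-breaking then keeps every marginal burn within $2$ of the first, which bounds the revenue from $k$ allocated bids by $5k$. We track only the miner's revenue, and need none of these steps.

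**TFM desiderata.** Section 2 recalls the model of [6]. TFMs are deterministic, ex-post individually rational (EPIR) and ex-post burn balanced (EPBB), and the miner may omit and fake bids. The main theorem concerns TFMs that are also dominant strategy incentive-compatible (DSIC) and side-contract-proof against the miner and one user (1-SCP).

**A direct proof in the discrete case.** Let bids and valuations range over the non-negative integers. Theorem 3.3 shows that such a TFM earns at most $k$ from $k$ allocated bids, and needs infinite blocks unless it never allocates anything. There are three steps.

1. Adding a DSIC constraint to a 1-SCP constraint shows that each bid contributes at most $1$ to the revenue.
2. The miner can fake unallocated bids for free, so only allocated bids count.
3. If blocks are finite, then revenue is bounded, and a rejected user with a high enough valuation can buy the miner's cooperation.

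This proves both Theorem 4.6 of [6] and its refinement for separable TFMs, Theorem 4.7. It also shows that the good toy auction of [6] is exactly revenue-optimal in this class.

**Off-chain agreements.** Gafni and Yaish also use their characterization of off-chain-agreement-proof (OCA-proof) TFMs in a Bayesian setting. Section 4 derives the characterization from one chain of inequalities. Section 5 recovers the optimality of Bitcoin's TFM among well-reserved, Bayesian incentive-compatible, OCA-proof TFMs, for i.i.d. atomless valuations with support $[0,\bar v]$. The main theorem depends on neither section.

Proofs omitted from the body appear in Appendix A.

### 1.2 Related Work

The three theorems we reprove are due to Gafni and Yaish [6], and we know of no other proof of their discrete theorem. Each of our three steps has a precedent for real-valued bids. Chung and Shi [3] prove zero revenue by lowering bids to $0$ one at a time, and our third step adapts their finite-block argument. Shi *et al.* [10] bound a single user's influence on revenue under approximate incentive compatibility. Inequality (2) below is the unit-step form of the revenue estimates in these two works. Gafni and Yaish [5, Theorem 4.1] use fake bids to reduce a single-item auction to the one-bidder case, and our second step is a multi-item version of that idea. Our contribution is to show that these moves alone give the discrete theorem, with the optimal constant.

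For OCA-proofness, the single-item characterization appears in [5]. Chung *et al.* [2, Lemmas 4.1 and 4.2] show that the highest bids win and that the burn depends only on their number, by letting a coalition recreate another block. We use the same deviation. Ganesh *et al.* [7] view the grand coalition as one buyer facing a menu, which is also the viewpoint of Section 4. The discount auction of [2] separates 1-SCP from resistance to larger coalitions (see also Gafni [4]), and Example 4.2 is an integer variant of it.

## 2 Model

We use the model of [6]: there is one block, transactions have equal size, and each user has one transaction. Bids and valuations lie in a set $D$. In the *discrete* setting $D=\{0,1,2,\dots\}$, and in the *continuous* setting $D=\mathbb{R}_+$.

### 2.1 Transaction fee mechanism

**Definition 2.1 (TFM).** Given a bid vector $\mathbf b$ of any finite length, a TFM assigns to each entry $i$ an allocation $x_i(\mathbf b)\in\{0,1\}$, a real payment $p_i(\mathbf b)$ and a real burn $\beta_i(\mathbf b)$. The number of allocated bids, the total burn and the revenue are
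$$k(\mathbf b)=\sum_i x_i(\mathbf b),\qquad \beta(\mathbf b)=\sum_i\beta_i(\mathbf b),\qquad R(\mathbf b)=\sum_i p_i(\mathbf b)-\beta(\mathbf b).$$
A block size $\mathcal B\in\mathbb N\cup\{\infty\}$ requires $k(\mathbf b)\le\mathcal B$ for all $\mathbf b$. The TFM is *non-trivial* if $k(\mathbf b)\ge1$ for some $\mathbf b$.

**Definition 2.2 (EPIR and EPBB).** A TFM is *EPIR* if every unallocated bid pays $0$ and every allocated bid pays at most its amount. It is *EPBB* if $0\le\beta_i(\mathbf b)\le p_i(\mathbf b)$ for all $i$ and $\mathbf b$.

Both properties are assumed throughout.

### 2.2 Actors

**Users.** A user with valuation $v$ whose bid is entry $i$ of $\mathbf b$ has utility $v\,x_i(\mathbf b)-p_i(\mathbf b)$. A user whose bid is omitted has utility $0$.

**Miner.** Under honest play, the TFM is applied to the valuation vector $\mathbf v$ and the miner receives $R(\mathbf v)$. The miner may instead deviate, alone or with a set $C$ of users.

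**Definition 2.3 (Deviation).** Users in $C$ bid as they wish, and the others bid their valuations. The miner omits any bids, adds any fake bids, and arranges the result into a vector $\mathbf b$, to which the TFM is applied. The miner's utility is $R(\mathbf b)$ minus the payments of the fake bids.

**Joint utility.** The joint utility of the coalition is the sum of the utilities of the miner and the users in $C$. One deviation will be used twice. Given any vector $\mathbf a$ with $k(\mathbf a)\ge|C|$, the coalition can *replay* $\mathbf a$: its users submit $|C|$ of the allocated entries, and the miner fakes the remaining entries and omits all other users. Every payment then comes from within the coalition, so the joint utility is
$$\sum_{i\in C}v_i-\beta(\mathbf a).\tag{1}$$

**Remark 2.4.** These deviations are all available in [6], whose proof of Theorem 3.1 likewise fakes and permutes bids. That work also lets the miner build blocks that the allocation rule would never produce. Extra deviations only make the collusion notions below more demanding, so our upper bounds and characterization still apply.

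### 2.3 The TFM Desiderata

**Definition 2.5 (DSIC).** A TFM is *DSIC* if bidding its valuation maximizes each user's utility, whatever the other bids are.

**Definition 2.6 (SCP and MMIC).** A TFM is *$c$-SCP* if, for all valuations, no coalition of the miner and at most $c$ users can raise its joint utility by deviating. It is *SCP* if this holds for every $c$, and *myopic miner incentive-compatible* (MMIC) if it holds for $c=0$.

**Definition 2.7 (OCA-proof).** Let $W(\mathbf v)=\sum_i v_ix_i(\mathbf v)-\beta(\mathbf v)$ be the joint utility of the miner and the allocated users under honest play. A TFM is *OCA-proof* if, for all $\mathbf v$, no coalition has a deviation with joint utility above $W(\mathbf v)$.

## 3 Optimal Discrete TFMs via Unit Steps

In this section, bids and valuations are discrete.

### 3.1 The Benchmark Auction

We first recall the mechanism of [6] that attains the bound.

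**Definition 3.1 (Good toy auction (GTA) [6]).** Every non-zero bid is allocated and pays $1$, and nothing is burnt.

**Proposition 3.2 ([6, Theorem 4.3]).** *With infinite blocks, the GTA is DSIC, MMIC, SCP and OCA-proof. Its revenue is the number of non-zero bids, which equals $k(\mathbf b)$.*

### 3.2 Bounds on Revenue and Block Size

**Theorem 3.3 (Main theorem).** *Consider a deterministic, EPIR, EPBB, DSIC and 1-SCP TFM in the discrete setting.*

*(a) For every bid vector $\mathbf b$, we have $R(\mathbf b)\le k(\mathbf b)$.*

*(b) If the TFM is non-trivial, then its block size is infinite.*

Non-triviality is left implicit in [6]. It is necessary, since the TFM that never allocates satisfies the other hypotheses with any block size.

We begin by bounding the value of one bid to the miner. Intuitively, a user who overbids by one unit loses at most one unit, and only if its allocation changes. By 1-SCP, the miner cannot gain more than the user loses.

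**Lemma 3.4.** *Under the hypotheses of Theorem 3.3, $R(\mathbf b)$ is at most the number of non-zero entries of $\mathbf b$.*

*Proof.* Fix a user $i$ and all other bids, and take those bids to be the other users' valuations. Write $x(t)$, $p(t)$ and $R(t)$ for the allocation of $i$, the payment of $i$ and the revenue when $i$ bids $t$. By DSIC, a user with valuation $t+1$ does not gain by bidding $t$. By 1-SCP, the miner and a user with valuation $t$ do not gain by bidding $t+1$. That is,
$$\begin{aligned}(t+1)\,x(t)-p(t)&\le(t+1)\,x(t+1)-p(t+1),\\ R(t+1)+t\,x(t+1)-p(t+1)&\le R(t)+t\,x(t)-p(t).\end{aligned}$$
Adding the two cancels the payments and leaves
$$R(t+1)-R(t)\le x(t+1)-x(t).\tag{2}$$
Summing over $0\le t<b_i$ gives $R(b_i)-R(0)\le x(b_i)-x(0)\le1$.

So, whatever the other bids are, replacing one bid by $0$ lowers the revenue by at most $1$. Replace the non-zero entries of $\mathbf b$ one at a time. This ends at the all-zero vector, whose revenue is $0$ by EPIR and EPBB. ∎

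*Proof of Theorem 3.3.* (a) Suppose that the only real users are the $k(\mathbf b)$ users allocated under $\mathbf b$, with valuations equal to their bids. By Lemma 3.4, an honest miner earns at most $k(\mathbf b)$. The miner can instead recreate $\mathbf b$ by faking its unallocated entries. These pay nothing, so its utility is $R(\mathbf b)$. Hence 1-SCP gives $R(\mathbf b)\le k(\mathbf b)$.

(b) Suppose that $\mathcal B$ is finite, and fix $\mathbf a$ with $k(\mathbf a)\ge1$. Take $\mathcal B+1$ users with the same integer valuation $M>\mathcal B+\beta(\mathbf a)$. Under honest play some user is unallocated, and by (a) its joint utility with the miner is at most $\mathcal B$. By (1), the two obtain $M-\beta(\mathbf a)>\mathcal B$ by replaying $\mathbf a$. This contradicts 1-SCP. ∎

Proposition 3.2 shows that (a) is tight. Combined with Lemma 3.4, it also gives optimality on each input.

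**Corollary 3.5.** *On every bid vector, the GTA earns at least as much as any TFM satisfying the hypotheses of Theorem 3.3.*

**Remark 3.6 (Coalitions with exactly one user).** As in [5,6], Definition 2.6 lets the miner deviate alone, whereas Chung and Shi [3] require a coalition to contain a user. The theorem holds under their convention too. In the proof of (a), add a user with valuation $0$ and place it in the coalition. Its honest utility is $0$, and Lemma 3.4 still bounds the honest revenue by $k(\mathbf b)$. The deviation omits this user and is otherwise unchanged.

## 4 Characterizing OCA-proofness via Replays

We next reprove [6, Theorem 3.1], in either setting. We define the burn function as the cheapest way to allocate *at least* $j$ bids. It is then monotone by construction, and there is no need to ask which block sizes actually occur.

**Theorem 4.1.** *Consider a deterministic, EPIR, EPBB and OCA-proof TFM, and let $\mathcal B'=\sup_{\mathbf a}k(\mathbf a)$. There is a non-negative, non-decreasing function $\gamma$ on the integers $0\le j\le\mathcal B'$ with the following property. Let $\mathbf b$ have length $n$, let $k=k(\mathbf b)$, and let $T_j$ be the sum of the $j$ highest entries of $\mathbf b$. Then the total burn is $\gamma(k)$, the allocated bids are the $k$ highest up to ties, and $k$ maximizes $T_j-\gamma(j)$ over $0\le j\le\min\{n,\mathcal B'\}$.*

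*Proof.* Put $\gamma(j)=\inf\{\beta(\mathbf a):k(\mathbf a)\ge j\}$, which is finite, non-negative and non-decreasing. Let the valuations be $\mathbf b$, and let $j\le\min\{n,\mathcal B'\}$. The miner and the $j$ highest users can replay any $\mathbf a$ with $k(\mathbf a)\ge j$. Therefore
$$T_j-\gamma(j)\;\le\;\sum_i b_ix_i(\mathbf b)-\beta(\mathbf b)\;\le\;T_k-\gamma(k).$$
The first inequality follows from (1) and OCA-proofness. The second holds because $\sum_i b_ix_i(\mathbf b)\le T_k$ and $\beta(\mathbf b)\ge\gamma(k)$. Thus $k$ is a maximizer. Taking $j=k$ forces equality throughout, so $\sum_i b_ix_i(\mathbf b)=T_k$ and $\beta(\mathbf b)=\gamma(k)$. ∎

The proof of the discrete theorem in [6] invokes this characterization. However, the hypotheses of that theorem do not imply OCA-proofness, as the next example shows. This is a further reason to prefer the direct proof.

**Example 4.2.** In the discrete setting, allocate every bid that is at least $2$. If exactly one bid is allocated, it pays $2$. Otherwise, each allocated bid pays $1$. All payments are burnt. This TFM is EPIR, EPBB, DSIC and 1-SCP (see Appendix A). With valuations $(2,1)$, honest play gives $W=0$, while bidding $(2,2)$ gives a joint utility of $1$.

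## 5 Optimal Well-reserved TFMs via Payment Equivalence

Now let bids be continuous and $\mathcal B$ finite. The $n$ valuations are i.i.d. from an atomless distribution with support $[0,\bar v]$. A TFM is *Bayesian incentive-compatible* (BIC) if truthful bidding is a Bayesian-Nash equilibrium. Bitcoin's TFM, the *pay-as-bid greedy auction* (PABGA), allocates the $\mathcal B$ highest bids, charges each its amount, and burns nothing. It has an efficient equilibrium, that is, one in which the highest valuations win [1].

**Definition 5.1 (Well-reserved [6]).** A TFM is *well-reserved* with reserve $r\ge0$ if it never allocates a bid below $r$, and rejects a bid of at least $r$ only when the block is full.

**Fact 5.2 (Payment equivalence [8]).** *In this setting, consider Bayesian-Nash equilibria of two auctions. If their allocations agree almost surely, and in both a user with valuation $0$ has expected payment $0$, then their expected total payments are equal.*

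**Theorem 5.3 (cf. [6, Theorem 5.21]).** *In this setting, no deterministic, EPIR, EPBB, BIC, OCA-proof and well-reserved TFM has higher expected revenue than the PABGA in its efficient equilibrium.*

Intuitively, OCA-proofness forces the reserve to be burnt, so a reserve costs the miner at least as much as it adds to the price.

## 6 Discussion

The proof of Theorem 3.3 isolates the role of each assumption, which suggests two directions.

**Randomized TFMs.** The proof of Lemma 3.4 uses only $0\le x(t)\le1$, so it also bounds the expected revenue of a randomized TFM by the number of non-zero bids. Part (a) needs the miner to know which bids will be unallocated. We do not settle whether expected revenue is bounded by the expected number of allocated bids.

**Bounded valuations.** Part (a) never uses a bid larger than those in $\mathbf b$, while part (b) needs a valuation above $\mathcal B+\beta(\mathbf a)$. It would be interesting to describe the finite-block TFMs that become possible under a small, publicly known cap on valuations.

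## A Proofs

*Proof of Proposition 3.2.* The revenue is immediate from the definition. Each user faces a fixed price of $1$, which gives DSIC.

Consider the miner and a set $C$ of users. Nothing is burnt, so payments by members of $C$ and by fake bids cancel in the joint utility. A user $i\notin C$ pays at most $\min\{v_i,1\}$. Whatever block the miner builds, the joint utility is therefore at most
$$\sum_{i\in C}v_i+\sum_{i\notin C}\min\{v_i,1\}.$$
Honest play attains this value, because every positive valuation is at least $1$ and is allocated. This gives SCP and MMIC. The value is also at most $\sum_iv_i=W(\mathbf v)$, which gives OCA-proofness. ∎

*Verification of Example 4.2.* EPIR and EPBB are immediate. All payments are burnt, so the miner's utility is $0$ under honest play and is never positive.

Fix a user with valuation $v$. Let $q=1$ if some other real user bids at least $2$, and $q=2$ otherwise. Since $v$ is an integer, truthful bidding yields $\max\{v-q,0\}$.

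A deviation that leaves the user unallocated yields at most $0$. A deviation that allocates it costs the user and the miner at least $q$ in total. This is clear for $q=1$. For $q=2$, either the user is allocated alone and pays $2$, or a fake bid is also allocated and each pays $1$. Hence the TFM is DSIC and 1-SCP. ∎

*Proof of Theorem 5.3.* Let the TFM have reserve $r$, and take $\gamma$ from Theorem 4.1. By that theorem and Definition 5.1, the TFM allocates the highest bids that are at least $r$, up to $\mathcal B$ of them.

We claim that $\gamma(j)\ge jr$ for $0\le j\le\mathcal B$. This is clear if $r=0$. Otherwise, take $j$ bids equal to some $t<r$. None is allocated, so Theorem 4.1 gives $jt-\gamma(j)\le-\gamma(0)\le0$. Letting $t\to r$ proves the claim.

Let $y$ be the $(\mathcal B+1)$-th highest valuation, with $y=0$ if $n\le\mathcal B$. The uniform-price auction with reserve $r$ is truthful, has the same allocation up to ties, and charges each winner $\max\{r,y\}$. In both mechanisms, a user with valuation $0$ pays $0$. By Fact 5.2 and the claim,
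$$\mathbb E[R(\mathbf v)]\le\mathbb E\big[k(\mathbf v)\,(\max\{r,y\}-r)\big]\le\mathcal B\,\mathbb E[y].$$

In the efficient equilibrium of the PABGA, a user with valuation $0$ has expected payment $0$, since it could bid $0$. Comparing with the uniform-price auction without a reserve, Fact 5.2 shows that the PABGA earns exactly $\mathcal B\,\mathbb E[y]$ in expectation. ∎
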